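# Rounding the k-Median LP with Exact Marginals within a Factor of 15/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a solution of the standard k-median LP is rounded without opening any extra facility. Charikar and Li gave a distribution on sets of at most k facilities that opens each facility with its fractional value, and under which each client pays in expectation at most 3.25 times its fractional connection cost. We prove that in every metric there is such a distribution with factor 15/7 < 2.143. No factor below 2 is possible.

In particular, the integrality gap of the LP is at most 15/7, where the best published bound was 3. The same bound holds for k-median with facility costs, with no loss on the opening cost, and for k-median with several types of facilities. Our result is an existence theorem, proved by a fixed-point argument. The distribution can be computed in polynomial time for constant k, but we do not obtain a polynomial-time algorithm for general k.

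## 1 Introduction

An instance of the metric k-median problem consists of a set $\mathcal F$ of facilities, a set $\mathcal C$ of clients, a metric $d$ on the $n$ points of $\mathcal F\cup\mathcal C$, and an integer $k\ge1$. We must open a set $S\subseteq\mathcal F$ of at most $k$ facilities so as to minimize $\sum_j d(j,S)$, where $d(j,S)=\min_{i\in S}d(i,j)$. This paper concerns the standard relaxation:

$$\text{LP(1)}\qquad \min\sum_{i,j}d(i,j)x_{i,j}\quad\text{s.t.}\quad \sum_i x_{i,j}=1\ \ \forall j,\qquad 0\le x_{i,j}\le y_i\le1\ \ \forall i,j,\qquad \sum_i y_i\le k .$$

We write $d_{av}(j)=\sum_i d(i,j)x_{i,j}$ for the fractional connection cost of client $j$.

Charikar, Guha, Tardos and Shmoys [7] obtained the first constant factor by rounding LP(1), and local search later gave $3+\epsilon$ [2]. Charikar and Li [8] gave a polynomial-time dependent rounding that opens each facility $i$ with probability $y_i$, never exceeds the budget $k$, and has $\mathbb E[d(j,S)]\le3.25\,d_{av}(j)$ for every client $j$.

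The approximation ratio has since dropped to $2+\epsilon$ [9, 4] and then below 2 [3, 5]. A recent preprint of OpenAI [18] reaches $1+2/e+\epsilon$, matching the hardness bound of [14]. These results do not bound the integrality gap of LP(1). The algorithms first open extra facilities, and remove them by the reduction of Li and Svensson [17] or by other steps whose cost is measured against the integral optimum. Likewise, the roundings in [4, 12] that preserve marginals with a better factor control the number of open facilities only in expectation.

When the budget must always be met, the best published bounds that we know are still 3.25 for rounding with exact marginals [8], and 3 for the integrality gap. The latter is due to Archer, Rajagopalan and Shmoys [1], whose rounding takes exponential time.

The known lower bound is 2. Take a star with $k+1$ unit edges, a facility at every vertex and a client at every leaf. Opening the center to extent $1/k$ and each leaf to extent $1-1/k$ costs $(k+1)/k$, while every set of $k$ facilities costs at least 2.

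### 1.1 Our results

Let $\mathrm{vol}(\mathcal F)=\sum_i y_i$. Throughout the paper, $\gamma=15/7$.

**Theorem 1.** *For every feasible solution $(x,y)$ of LP(1), there is a probability distribution on sets $S\subseteq\mathcal F$ such that*

1. *$|S|\in\{\lfloor\mathrm{vol}(\mathcal F)\rfloor,\lceil\mathrm{vol}(\mathcal F)\rceil\}$ always, and hence $|S|\le k$;*
2. *$\Pr[i\in S]=y_i$ for every facility $i$;*
3. *$\mathbb E[d(j,S)]\le\frac{15}{7}\,d_{av}(j)$ for every client $j$.*

*In particular, the integrality gap of LP(1) is at most $15/7$.*

The range for the best factor in Theorem 1 thus shrinks from $[2,\,3.25]$ to $[2,\,15/7]$. Because the marginals are exact, the bound carries over to the two variants of k-median from [15] that are treated in [8] (Section 3.2).

Theorem 1 does not retain two features of the rounding in [8]: polynomial running time and negative correlation. It also leaves open whether the factor 2 can be attained.

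Several ingredients come from earlier work. Passing from a distribution to a single weighted instance is a standard duality argument, as in [6, 13]. Optimizing an auxiliary objective in place of the true cost is the idea of non-oblivious local search [11, 10]. Letting clients bid for facilities and then fitting a dual solution follows [15, 14], and nonlinear bids are used in [3]. As in [1], we meet the budget by a continuity argument and never round a bi-point solution. To our knowledge, the fixed point of Section 2.3 and the conditional sampling of Section 2.4 are new.

## 2 The rounding for the k-median problem

We begin with an overview. Each client $j$ has a radius $a_j$, and bids for the facilities within that radius. We consider the sets of exactly $k$ facilities that maximize the collected bids minus the opening costs. All these sets are supported by one vector of facility prices: no facility can be added to any of them for a gain larger than its price.

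We choose the radii, together with a distribution on the maximizers, so that the expected distance plus the expected payment of $j$ is essentially $\gamma a_j$. It then suffices to show that the numbers $\gamma a_j$ form a feasible dual solution when distances are multiplied by $\gamma$. This is a lower bound on the price of each facility $i$. We obtain it by adding $i$ to a maximizer that is sampled with a bias towards sets far from $i$.

We may assume that $\mathrm{vol}(\mathcal F)$ is an integer. If it is not, add a dummy facility whose distance to every other point exceeds the diameter, and give it $y$-value $\lceil\mathrm{vol}(\mathcal F)\rceil-\mathrm{vol}(\mathcal F)$. Since $\mathrm{vol}(\mathcal F)\ge1$, the new volume is at least 2. So the dummy is never the nearest open facility of a client, and deleting it from the rounded set gives Theorem 1. From now on we rename the volume $k$, and call a subset of $\mathcal F$ of size $k$ a *k-set*.

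The argument has four steps.

### 2.1 Weighting step

For $f\in\mathbb R^{\mathcal F}$, write $f(S)=\sum_{i\in S}f_i$.

**Lemma 1.** *Theorem 1 holds if, for every $f\in\mathbb R^{\mathcal F}$ and $w\in\mathbb R_{\ge0}^{\mathcal C}$, some k-set $S$ satisfies*

$$f(S)+\sum_j w_j\,d(j,S)\le\sum_i f_iy_i+\gamma\sum_j w_j\,d_{av}(j).\tag{1}$$

*Proof.* Let $K$ be the convex hull of the vectors $(\mathbf 1_S,(d(j,S))_j)$ over all k-sets $S$, plus the cone $\{0\}\times\mathbb R_{\ge0}^{\mathcal C}$. Theorem 1 says that $(y,\gamma d_{av})\in K$. Otherwise, since $K$ is closed and convex, some linear function $(f,w)$ is strictly larger on all of $K$ than at $(y,\gamma d_{av})$. It is bounded below on $K$, so $w\ge0$. This contradicts (1). ∎

We fix $f$ and $w$ for the rest of the proof.

### 2.2 Pricing step

Given bids $v_{i,j}\ge0$, define

$$v_j(S)=\max_{i\in S}v_{i,j},\qquad U(S)=\sum_jw_j\,v_j(S),\qquad g(S)=U(S)-f(S),$$

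with $v_j(\emptyset)=0$. The function $U$ is monotone and submodular. Let $g^*$ be the maximum of $g$ over k-sets, and call the k-sets that attain it *maximizers*.

**Lemma 2.** *There are prices $p_i\ge0$, $i\in\mathcal F$, such that*

1. *$U(S+i)-U(S)\le p_i$ for every maximizer $S$ and every $i\in\mathcal F$;*
2. *$g^*\ge\sum_iy_i(p_i-f_i)$.*

*Proof.* If $k=|\mathcal F|$, then every $y_i$ equals 1 and we take $p=0$. Otherwise, let $\lambda$ be the maximum of $g(S+i)-g(S)$ over all maximizers $S$ and all $i\notin S$. Set $p_i=\max\{0,f_i+\lambda\}$. The first statement is immediate.

Let $T$ and $i'\notin T$ attain $\lambda$. For $h\in T$ we have $g(T+i'-h)\le g(T)$, and so $g(T+i')-g(T+i'-h)\ge\lambda$. By submodularity,

$$U(T)-U(T-h)\ge U(T+i')-U(T+i'-h)\ge f_h+\lambda .$$

The left side is nonnegative, so it is at least $p_h$. By submodularity again, these differences sum over $h\in T$ to at most $U(T)$. Hence $g^*\ge\sum_{h\in T}(p_h-f_h)$.

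Let $\sigma_i=p_i-f_i-\lambda\ge0$. For $i\notin T$ we have $\lambda\ge g(T+i)-g(T)\ge-f_i$, so $\sigma_i=0$. Using $\sum_i y_i=k$ and $y_i\le1$, we get

$$g^*\ge k\lambda+\sum_{i\in\mathcal F}\sigma_i\ge\sum_iy_i(\lambda+\sigma_i)=\sum_iy_i(p_i-f_i).\qquad∎$$

### 2.3 Bidding step

The bids *agree with* radii $a_j\ge0$ if, for all $i$ and $j$,

$$v_{i,j}\in\begin{cases}\{\gamma a_j-\tfrac32d(i,j)\}&\text{if }d(i,j)<a_j,\\ [0,\ \gamma a_j-\tfrac32a_j]&\text{if }d(i,j)=a_j,\\ \{0\}&\text{if }d(i,j)>a_j.\end{cases}$$

Such bids are nonnegative, and for every nonempty set $S$,

$$v_j(S)=0\ \text{ if }d(j,S)>a_j,\qquad v_j(S)\le\gamma a_j-\tfrac32d(j,S)\ \text{ if }d(j,S)\le a_j.\tag{2}$$

**Lemma 3.** *For every $\delta>0$, there are radii $a$, bids $v$ that agree with them, and a distribution $\mu$ on the maximizers for $v$, such that for every client $j$,*

$$\mathbb E_{S\sim\mu}\big[d(j,S)+v_j(S)\big]\le\gamma a_j+\delta,\qquad\text{with equality if }a_j>0.\tag{3}$$

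*Proof.* We use Kakutani's theorem [16]: a correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $L$ exceed the diameter of the metric. Our domain consists of the triples $(a,v,\mu)$ where $a\in[0,L]^{\mathcal C}$, $v\in[0,\gamma L]^{\mathcal F\times\mathcal C}$, and $\mu$ is a distribution on k-sets. Put

$$\Delta_j=\mathbb E_{S\sim\mu}[d(j,S)+v_j(S)]-\gamma a_j-\delta .$$

Map $(a,v,\mu)$ to the set of all $(a',v',\mu')$ such that

- $a'_j$ is the point of $[0,L]$ nearest to $a_j+\Delta_j$;
- $v'$ agrees with $a$;
- $\mu'$ is supported on the maximizers for $v$.

The values are nonempty and convex. The graph is closed because $\Delta_j$ and $g(S)$ are continuous in $(a,v,\mu)$, and the interval allowed at $d(i,j)=a_j$ contains both one-sided limits of the bid.

Take a fixed point. If $a_j=L$, then (2) gives $\Delta_j\le-\delta$ and so $a'_j<L$, which is impossible. Therefore either $0<a_j<L$ and $\Delta_j=0$, or $a_j=0$ and $\Delta_j\le0$. ∎

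### 2.4 Sampling step

Fix $\delta>0$ and take $a,v,\mu$ from Lemma 3. For each facility $i$, define a distribution $\nu_i$ on maximizers as follows.

1. Let $r_i$ be the largest value of $d(i,S)$ over the support of $\mu$.
2. Choose $t$ uniformly from $[r_i/\gamma,\ r_i]$.
3. Draw $S$ from $\mu$ conditioned on $d(i,S)\ge t$.

The conditioning event always has positive probability. If $r_i=0$, then $\nu_i=\mu$. This distribution does not depend on any particular client, yet it leaves every client that bids for $i$ uncovered sufficiently often.

**Lemma 4.** *If $d(i,j)<a_j$, then*

$$\Pr_{S\sim\nu_i}\big[d(j,S)>a_j\big]\ \ge\ \frac{\gamma\,(a_j-d(i,j))}{\gamma a_j-\frac32d(i,j)}.$$

We prove Lemma 4 in Section 3. First we show that it implies the theorem.

*Proof (of Theorem 1).* Let $p$ be the prices of Lemma 2. By (2), for every facility $i$ and every maximizer $S$,

$$p_i\ge\sum_jw_j\max\{0,v_{i,j}-v_j(S)\}\ge\sum_{j:\,d(i,j)<a_j}w_j\Big(\gamma a_j-\tfrac32d(i,j)\Big)\mathbf 1[d(j,S)>a_j].$$

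Averaging over $S\sim\nu_i$ and applying Lemma 4 gives

$$p_i\ge\gamma\sum_jw_j\max\{0,a_j-d(i,j)\}.$$

Since $0\le x_{i,j}\le y_i$ and $\sum_ix_{i,j}=1$,

$$\sum_iy_ip_i\ge\gamma\sum_jw_j\sum_ix_{i,j}\big(a_j-d(i,j)\big)=\gamma\sum_jw_j\big(a_j-d_{av}(j)\big).\tag{4}$$

Every set in the support of $\mu$ has $f(S)=U(S)-g^*$. By (3), Lemma 2 and (4),

$$\begin{aligned}\mathbb E_\mu\Big[f(S)+\sum_jw_jd(j,S)\Big]&=\sum_jw_j\,\mathbb E_\mu[d(j,S)+v_j(S)]-g^*\\&\le\sum_jw_j(\gamma a_j+\delta)-\sum_iy_ip_i+\sum_if_iy_i\\&\le\sum_if_iy_i+\gamma\sum_jw_jd_{av}(j)+\delta\sum_jw_j.\end{aligned}$$

So the k-set that minimizes the left side of (1) satisfies (1) up to an additive $\delta\sum_jw_j$. This set does not depend on $\delta$, and $\delta>0$ is arbitrary. Thus (1) holds, and Lemma 1 completes the proof. ∎

## 3 Proof of the 15/7 ratio

It remains to prove Lemma 4. We reduce it to the following statement about three real parameters, which is proved in Appendix A.

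**Lemma 5.** *Let $0\le\ell<1$ and $\xi>0$, and put*

$$u=\gamma+\xi-\ell,\qquad s=\min\{1,u-\ell\},\qquad\eta=\frac{s}{s+2\xi}.$$

*Let $h$ be the function that equals $\eta$ on $(\ell,\ell+s]$, equals 1 on $(1+\ell,\infty)$, and equals 0 elsewhere. For every $r\ge u$, the mean of $h$ over $[r/\gamma,r]$ is at least $\dfrac{10(1-\ell)}{10-7\ell}$.*

Note that $s>0$, since $\gamma>2$.

*Proof (of Lemma 4).* We have $a_j>0$, so we may scale all distances, radii, bids and $\delta$ so that $a_j=1$. Let $\ell=d(i,j)<1$ and $r=r_i$. For $S\sim\mu$, let $D=d(j,S)$ and $\rho=d(i,S)$. By the triangle inequality, $|D-\rho|\le\ell$. Define

$$G(t)=\Pr[D>1\mid\rho\ge t].$$

We must show that the mean of $G$ over $[r/\gamma,r]$ is at least

$$\frac{\gamma(1-\ell)}{\gamma-\frac32\ell}=\frac{10(1-\ell)}{10-7\ell}.$$

*Using the fixed point.* Let $N=\mathbb E[\max\{0,D-\gamma\}]$. By (2), the quantity $D+v_j(S)-\gamma$ is at most $-D/2$ when $D\le1$, and equals $D-\gamma$ when $D>1$. Equality holds in (3), so

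$$N\ge\delta+\tfrac12\,\mathbb E\big[D\cdot\mathbf 1[D\le1]\big].$$

In particular $N>0$. For $z>0$ define $q(z)=\Pr[z\le D\le1]/N$. This function is nonincreasing, and

$$\int_0^1q(z)\,dz=\frac{\mathbb E\big[D\cdot\mathbf 1[D\le1]\big]}{N}\le2.\tag{5}$$

For each value $b>\gamma$ that $D$ takes with positive probability, let $\pi_b=\Pr[D=b]\,(b-\gamma)/N$. These numbers sum to 1. Each such $b$ satisfies $r\ge b-\ell>0$.

*Bounding $G$.* If $t>1+\ell$, then $\rho\ge t$ implies $D>1$, so $G(t)=1$. Now let $\ell<t\le1+\ell$. The event $D\ge t+\ell$ implies $\rho\ge t$, and $\rho\ge t$ implies $D\ge t-\ell$. Therefore

$$\Pr[D>1,\ \rho\ge t]\ge N\sum_b\pi_b\frac{\mathbf 1[t\le b-\ell]}{b-\gamma},\qquad\Pr[D\le1,\ \rho\ge t]\le N\,q(t-\ell).$$

For $c\ge0$, the function $X\mapsto X/(X+c)$, taken to be 0 at $X=0$, is nondecreasing and concave on $[0,\infty)$. By Jensen's inequality,

$$G(t)\ge\sum_b\pi_b\,\frac{\mathbf 1[t\le b-\ell]}{1+(b-\gamma)\,q(t-\ell)} .$$

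Hence $G\ge\sum_b\pi_bG_b$ on $[r/\gamma,r]$, where

$$G_b(t)=\begin{cases}\dfrac1{1+(b-\gamma)\,q(t-\ell)}&\text{if }\ell<t\le\min\{1+\ell,\ b-\ell\},\\[2mm]1&\text{if }t>1+\ell,\\0&\text{otherwise.}\end{cases}$$

*Averaging over $t$.* Fix $b$, and use the notation of Lemma 5 with $\xi=b-\gamma$. Then $u=b-\ell\le r$, and the first case in the definition of $G_b$ is the interval $(\ell,\ell+s]$.

Let $J$ be the intersection of this interval with $[r/\gamma,r]$. Since $\ell+s\le u\le r$, the set $J$ is a final segment of $(\ell,\ell+s]$. Suppose that it has positive length. As $q$ is nonincreasing, the mean of $q(t-\ell)$ over $J$ is at most the mean of $q$ over $(0,s]$, which is at most $2/s$ by (5). By convexity, the mean of $G_b$ over $J$ is at least $1/(1+2\xi/s)=\eta$.

On $[r/\gamma,r]\setminus J$ the functions $G_b$ and $h$ coincide. So the mean of $G_b$ over $[r/\gamma,r]$ is at least that of $h$, and Lemma 5 gives the required bound. Averaging over $b$ with weights $\pi_b$ finishes the proof. ∎

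### 3.1 Computing the distribution

The three conditions of Theorem 1 form a linear program with one variable for each set of size $\lfloor\mathrm{vol}(\mathcal F)\rfloor$ or $\lceil\mathrm{vol}(\mathcal F)\rceil$. Theorem 1 says that this program is feasible. For rational input, the distribution can therefore be found in time $n^{O(k)}$ times a polynomial in the input length. A basic solution is supported on at most $|\mathcal F|+|\mathcal C|+1$ sets. We do not know how to find such a distribution in polynomial time when $k$ is part of the input.

### 3.2 Generalization to variants of the k-median problem

In the first variant, each facility $i$ also has an opening cost $f_i\ge0$. The relaxation is LP(1) with $\sum_if_iy_i$ added to the objective.

In the second variant, the facilities are divided into types. Every client must connect to one open facility of each type, and at most $k$ facilities may be opened in total. The relaxation has one copy of the assignment constraints for each type, and a single cardinality constraint.

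**Theorem 2.** *Both relaxations have integrality gap at most $15/7$. For the first variant, every fractional solution $(x,y)$ admits a set of at most $k$ facilities whose total cost is at most $\sum_if_iy_i+\frac{15}7\sum_jd_{av}(j)$.*

*Proof.* For the first variant, take the expected cost under the distribution of Theorem 1.

For the second, let $Y_\tau$ be the fractional volume of type $\tau$, and apply Theorem 1 to each type separately. The size of the random set of type $\tau$ lies in $\{\lfloor Y_\tau\rfloor,\lceil Y_\tau\rceil\}$ and has mean $Y_\tau$, which determines its distribution. Choose $\theta$ uniformly from $[0,1)$ and let

$$n_\tau=\lfloor\theta+Y_1+\dots+Y_\tau\rfloor-\lfloor\theta+Y_1+\dots+Y_{\tau-1}\rfloor .$$

Each $n_\tau$ has that same distribution, and $\sum_\tau n_\tau\le\lfloor\theta+k\rfloor=k$. Draw the set of type $\tau$ conditioned on having size $n_\tau$. The distribution of each individual set is unchanged, so the expected cost is at most $15/7$ times the fractional cost. ∎

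## A Solving the optimization problem

We prove Lemma 5. Let $M(r)$ be the mean of $h$ over $[7r/15,\,r]$. This interval has length $8r/15$.

We first show that $M$ is minimized over $r\ge u$ at $r_0=\max\{u,1+\ell\}$.

- For $u\le r\le1+\ell$, the function $h$ vanishes on $(u,1+\ell]$. So the integral of $h$ over the interval does not increase with $r$, while the length does. Hence $M(r)\ge M(r_0)$.
- For $r\ge r_0$, the function $1-h$ is nonnegative and vanishes beyond $1+\ell$. So its integral does not increase with $r$, while the length does. Again $M(r)\ge M(r_0)$.

It remains to bound $M(r_0)$, which we do in three cases.

### A.1 The case $u\le1+\ell$

Here $r_0=1+\ell$. Put $c=\gamma-2\ell>0$. Then $s=c+\xi$ and $\eta=s/(3s-2c)$, with a positive denominator. Define

$$s_0=\max\Big\{0,\frac{7-8\ell}{15}\Big\},\qquad R=\frac{8(1+\ell)}{15}\cdot\frac{10(1-\ell)}{10-7\ell}=\frac{16(1-\ell^2)}{3(10-7\ell)}.$$

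Since $\max\{\ell,7r_0/15\}=\ell+s_0$, the integral of $h$ over $[7r_0/15,r_0]$ is at least $\eta(s-s_0)$. So it suffices to show $\eta(s-s_0)\ge R$, that is,

$$s^2-(s_0+3R)\,s+2cR\ge0 .$$

This holds for all $s$ if $(s_0+3R)^2\le8cR$. We have $s_0\le8(1-\ell)/15\le R$, and so $(s_0+3R)^2\le R(7s_0+9R)$. It is thus enough to check that $8c-9R-7s_0\ge0$. For the two possible values of $s_0$, we have

$$(10-7\ell)(8c-9R)=\tfrac87\,(140\ell^2-245\ell+108),$$

$$(10-7\ell)\Big(8c-9R-\tfrac{7(7-8\ell)}{15}\Big)=\tfrac1{105}\,(14056\ell^2-23079\ell+9530).$$

Both quadratics are positive, because

$$245^2=60025<60480=4\cdot140\cdot108,$$

$$23079^2=532640241<535814720=4\cdot14056\cdot9530.$$

### A.2 The case $u>1+\ell$ and $7u/15\ge\ell$

Here $r_0=u$, $s=1$ and $\eta=1/(1+2\xi)$. Using $7u=15+7\xi-7\ell$, we get

$$1-M(u)=(1-\eta)\,\frac{\max\{0,\ 1+\ell-7u/15\}}{8u/15}=\frac{7\xi\,\max\{0,\ 22\ell-7\xi\}}{4(1+2\xi)(15+7\xi-7\ell)}.$$

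We need this to be at most $3\ell/(10-7\ell)$, and we may assume that $22\ell>7\xi$. Substitute $\alpha=7\ell\in[0,7)$ and $\beta=7\xi$. After clearing denominators, the inequality becomes

$$7\beta(22\alpha-7\beta)(10-\alpha)\le12\alpha(7+2\beta)(15-\alpha+\beta),$$

or equivalently

$$(490-25\alpha)\beta^2-2\alpha(548-65\alpha)\beta+84\alpha(15-\alpha)\ge0 .$$

This is a quadratic in $\beta$ with positive leading coefficient. Its discriminant is $-4\alpha P(\alpha)$, where

$$\begin{aligned}P(\alpha)&=420(15-\alpha)(98-5\alpha)-\alpha(548-65\alpha)^2\\&=617400-372964\alpha+73340\alpha^2-4225\alpha^3\\&=(4\alpha-15)^2(2600-264\alpha)+\alpha^2(60-\alpha)+(32400-1564\alpha).\end{aligned}$$

Each term in the last line is nonnegative on $[0,7]$. So the discriminant is at most 0, and the inequality holds.

### A.3 The case $u>1+\ell$ and $7u/15<\ell$

Again $r_0=u$ and $s=1$. From $1+\ell<u<15\ell/7$ we get $\ell>7/8$ and

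$$\xi=u+\ell-\gamma<\frac{22\ell-15}{7}<1 .$$

Hence $\eta>1/3$. The interval $[7u/15,u]$ contains $(\ell,1+\ell]$ and has length less than $8\ell/7$, so $M(u)>7/(24\ell)$.

The inequality $7/(24\ell)\ge10(1-\ell)/(10-7\ell)$ is equivalent to $240\ell^2-289\ell+70\ge0$. This quadratic equals $7/8$ at $\ell=7/8$ and is increasing for $\ell\ge7/8$. This completes the proof of Lemma 5. ∎
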